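# AN OPTIMALITY CONDITION FOR UNDISCOUNTED DYNAMIC PROGRAMMING WITH FINITELY MANY STATES AND ARBITRARY DECISION SETS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Denardo and Miller characterized the policies that are optimal in Veinott's sense when states and decisions are finite in number. We prove their characterization for finitely many states, arbitrary decision sets and bounded returns, with no recurrence assumption. Optimal policies need not exist in this generality, but there is a dichotomy: from a given state, either every policy is strictly beaten by another, or an almost stationary policy is optimal. That policy can be taken stationary if the decision sets are compact, the transitions continuous and the returns upper semicontinuous. The Cesàro mean in Veinott's criterion may be replaced by any strongly regular averaging of the horizon. Among regular averagings, no others give every finite model a stationary optimal policy. The reduction to almost stationary or stationary policies also holds for the average criteria of all higher orders.

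**1. Introduction.** This paper extends the theorem of Denardo and Miller [4] to decision sets that may be infinite. The model has states $1,\dots,N$ and epochs $1,2,\dots$. In state $j$ a decision $k$ is taken from a nonempty measurable space $M_j$. It earns $r(j,k)$, and the next state is drawn from the probability row vector $p(j,k)$. Both are measurable in $k$, and $|r|\le\rho<\infty$. These assumptions hold throughout. The model is *finite* if every $M_j$ is finite. It is *compact* if every $M_j$ is a compact metric space on which $p$ is continuous and $r$ is upper semicontinuous.

A policy $\Pi$ may remember the past and may randomize, also by means of auxiliary lotteries. Let $V(n,\Pi)$ be the vector of its expected total returns over the first $n$ epochs. Let row $i$ of $P_\Pi^n$ be the law of the state at epoch $n+1$, starting from $i$. Following Veinott [18], call $\Pi$ *Veinott-optimal* if for every policy $\Delta$

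$$\liminf_{n\to\infty} n^{-1}\sum_{l=1}^n[V(l,\Pi)-V(l,\Delta)]\ge0. \tag{1}$$

A *rule* $\delta\in Z=\times_jM_j$ has a return vector $r(\delta)$ and a transition matrix $P(\delta)$, whose powers have Cesàro limit $P_\delta^*$. A stationary policy uses one rule at all epochs. Its return with discount factor $c\uparrow1$ is

$$v_c^\delta=g^\delta/(1-c)+w^\delta+o(1). \tag{2}$$

Here the gain is $g^\delta=P_\delta^*r(\delta)$, and the bias $w^\delta$ is the unique solution of $r(\delta)+P(\delta)w^\delta=g^\delta+w^\delta$, $P_\delta^*w^\delta=0$; see Blackwell [1].

For finite models, Denardo and Miller showed that a rule maximizing first the gain and then the bias is Veinott-optimal, and they described all Veinott-optimal policies by two equations. Lippman [12] and Sladký [17] related this criterion to discounting, and Sladký treated all higher orders. Extensions to infinite models rest on further hypotheses. Hordijk and Sladký [10] use Liapunov functions, Dekker and Hordijk [3] impose conditions on the deviation matrices, and Leizarowitz [11] starts from a solution of the optimality equation. For finitely many states and general decision sets, the gain was studied by Chitashvili [2] and Feinberg [7], [8]. Schweitzer [16] related the solvability of the optimality equations of a compact model to the existence of maximal-gain rules and an upper bound on their biases.

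Two states suffice to show the difficulties. Let state 2 be absorbing, with return $z$. In state 1, let decision $k\in[0,1]$ lead to state 2 with probability $k$.

- If $z=0$ and $r(1,k)=k-k^2$, the bias at state 1 has supremum 1, which is not attained.
- If $z=0$ and $r(1,k)=k^{1/2}$, the policy using $k=(n+1)^{-2}$ at epoch $n$ has total return tending to infinity. It overtakes every stationary policy, so nonstationary candidates for optimality cannot be dismissed by comparison with rules.
- If $z=-1$ and $r(1,k)=k^{1/2}$, the rule $k=0$ will turn out to be Veinott-optimal. Yet, with $g=(0,-1)$, no vector $u$ satisfies $r(\delta)+P(\delta)u\le g+u$ for all $\delta$. The proof in [4] starts from such a vector.

To state the results, put

$$g_i^*=\sup_\Pi\limsup_n n^{-1}V(n,\Pi)_i,\qquad W(n,\Pi)=V(n,\Pi)-ng^*,\qquad w_i^*=\sup_\Pi\liminf_n n^{-1}\sum_{l=1}^nW(l,\Pi)_i. \tag{3}$$

The value $w_i^*$ may be $+\infty$ or $-\infty$.

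A *scheme* $\theta$ is a sequence of probability distributions $\theta^s$ on the positive integers, each with finite mean, such that $\theta_n^s\to0$ as $s\to\infty$ for each $n$. Write $\theta^s(a_n)=\sum_n\theta_n^sa_n$. Policy $\Pi$ is *$\theta$-optimal at $i$* if

$$\liminf_s\theta^s\big(V(n,\Pi)_i-V(n,\Delta)_i\big)\ge0\quad\text{for every }\Delta,$$

and *$\theta$-optimal* if this holds at every state. In the terminology of Lorentz [13], $\theta$ is *strongly regular* if $\sum_n|\theta_{n+1}^s-\theta_n^s|\to0$. The $(C,1)$ scheme of (1) is strongly regular. So are the $(C,\alpha)$ schemes for all $\alpha>0$, Abel means, and uniform distributions on any intervals whose lengths tend to infinity.

Say that $\Delta$ *dominates* $\Pi$ at $i$ if, for some integer $L\ge0$,

$$\liminf_n\sum_{l=n-L}^{n+L}[V(l,\Delta)-V(l,\Pi)]_i>0.$$

Let $Q$ be the set of states at which some policy is undominated. Finally, call a non-randomized Markov policy $(\delta^1,\delta^2,\dots)$ *almost stationary* if the pairs $(r(\delta^n),P(\delta^n))$ converge and their distances from the limit are summable. Our main result is

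THEOREM 1. (a) *There is an almost stationary policy $\Lambda$ that is $\theta$-optimal at every state of $Q$ for every strongly regular $\theta$. In a compact model $\Lambda$ can be taken stationary. At a state outside $Q$, no policy is $\theta$-optimal for any strongly regular $\theta$.*

(b) *Let $\theta$ be strongly regular. A policy $\Pi$ is $\theta$-optimal at $i$ if and only if $w^*$ is finite at every state that $\Pi$ visits from $i$ with positive probability, and*

$$V(n,\Pi)_i+(P_\Pi^nw^*)_i=ng_i^*+w_i^*\quad\text{for all }n, \tag{4}$$

$$\lim_s\theta^s\big((P_\Pi^nw^*)_i\big)=0. \tag{5}$$

(c) *In a compact model, with $\sup\emptyset=-\infty$,*

$$g_i^*=\sup\{g_i^\delta:\delta\in Z\},\qquad w_i^*=\sup\{w_i^\delta:\delta\in Z,\ g_i^\delta=g_i^*\},$$

*and $i\in Q$ if and only if some rule attains both suprema.*

A finite model has a rule attaining all these suprema, so the $(C,1)$ scheme gives the theorem of [4]. For any compact model, Theorem 1 reduces the existence of a Veinott-optimal policy to a question about rules. In the first two examples above, it shows that every policy is dominated at state 1.

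Stationarity in (a) can fail without compactness. In state 1, let $k\in(0,1]$ earn $-k$ and lead to state 2 with probability $k$. Let state 2 earn 1 and lead to state 1. Then $V(n,\Pi)_1=-(P_\Pi^n)_{12}$. Using $k=2^{-n}$ at epoch $n$ is Veinott-optimal, and no stationary policy is.

The class of schemes cannot be enlarged, even for finite models.

THEOREM 2. *If the scheme $\theta$ is strongly regular, every finite model has a stationary $\theta$-optimal policy. If it is not, there is a deterministic finite model with three states, the same for all such $\theta$, in which no stationary policy, randomized or not, is $\theta$-optimal.*

For the higher orders, let $V^1=V$ and $V^{m+1}(n,\Pi)=\sum_{l=1}^nV^m(l,\Pi)$. For $m\ge0$, call $\Pi$ *$m$-average optimal* if

$$\liminf_n n^{-1}[V^{m+2}(n,\Pi)-V^{m+2}(n,\Delta)]\ge0\quad\text{for every }\Delta.$$

The case $m=0$ is (1). When $Q$ contains all states, define the *derived model* to have the original transitions, the returns $-p(j,k)w^*$, and the decision sets

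$$E_j=\{k\in M_j:\ p(j,k)g^*=g_j^*,\ \ r(j,k)+p(j,k)w^*=g_j^*+w_j^*\}.$$

THEOREM 3. *For $m\ge1$, a policy is $m$-average optimal if and only if $Q$ contains all states, the policy almost surely uses only decisions in the sets $E_j$, and it is $(m-1)$-average optimal in the derived model. For every $m\ge0$, if an $m$-average optimal policy exists, then an almost stationary one exists, and in a compact model a stationary one.*

Several ingredients are borrowed. Conditions (4) and (5) are those of [4], and the derived model is essentially Veinott's [18]. Lemma 3 below is known in substance [2], [8]. Limiting state-decision frequencies were used by Derman [5] and in the closing remark of [4]. Inequality (10) is of the kind studied in [16], and the proof of Theorem 2 adapts the argument of [13]. The principle that an optimal policy, when there is one, can be taken stationary is familiar from positive dynamic programming; see Orkin [15]. General evaluations of the one-epoch returns of finite models are studied in [14] and [9], whereas our schemes act on the cumulative returns. We know of no earlier counterpart of Lemma 6, which disposes of policies such as the one in the second example.

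**2. The proof.** We first bound every policy by means of finite submodels (Lemmas 2 through 5). We then show that a policy for which $W$ is unbounded above can be improved by splicing it with itself (Lemma 6). Norms are maximum norms and the operator norms they induce.

For a sequence $a$, with $a_n=0$ for $n\le0$, put

$$a_n^L=(2L+1)^{-1}\sum_{l=n-L}^{n+L}a_l,\qquad U(a_n)=\limsup_{L\to\infty}\limsup_{n\to\infty}a_n^L.$$

The functional $U$ is shift invariant and positively homogeneous, and $U(a_n+b_n)\le U(a_n)+U(b_n)$ if $b$ is bounded. Say that $a_n$ tends to $z$ *in windows* if $U(a_n)\le z$ and $U(-a_n)\le-z$. Note that $\Delta$ dominates $\Pi$ at $i$ whenever $U(V(n,\Pi)_i-V(n,\Delta)_i)<0$.

LEMMA 1. *If $\theta$ is strongly regular and $a$ has bounded increments, then $\limsup_s\theta^s(a_n)\le\limsup_na_n^L$ for every $L$. Hence $\limsup_s\theta^s(a_n)\le U(a_n)$, and a policy that is $\theta$-optimal at $i$ is undominated at $i$.*

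PROOF. Summation by parts gives $\theta^s(b_n-b_{n-h})\to0$ for bounded $b$ and fixed $h$. Taking $b_n=a_{n+h}-a_n$ gives $\theta^s(a_{n+h}+a_{n-h}-2a_n)\to0$. Thus $\theta^s(a_n^L-a_n)\to0$. Since the mass of $\theta^s$ escapes to infinity, $\limsup_s\theta^s(a_n^L)\le\limsup_na_n^L$. □

Identify a decision with its data $(r(j,k),p(j,k))\in\mathbb R^{N+1}$. For $B_j\subset M_j$, let $\bar B_j$ be the closure of the data of $B_j$. We treat the points of the compact set $\bar M_j$ as further, fictitious decisions. A *submodel on* a set $R$ of states is a family $B$ of nonempty sets $B_j$, $j\in R$, of real or fictitious decisions whose transition vectors are carried by $R$. Vectors attached to such a submodel are indexed by $R$.

Given a policy and an initial state, let $x_n$ be the law of the state at epoch $n+1$. Let $\nu_n$ be the joint law of state and decision at epoch $n$, regarded as a measure on $\{(j,k):k\in\bar M_j\}$. For $u\in\mathbb R^N$ we then have $\nu_n(u)=x_{n-1}u$ and $\nu_n(pu)=x_nu$.

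A probability measure $\mu$ on these pairs is *invariant* if $\mu(pu)=\mu(u)$ for all $u\in\mathbb R^N$. A *window limit* is a weak limit of averages of the $\nu_n$ over intervals whose lengths and left ends tend to infinity. Window limits are invariant, by telescoping. By compactness, for each continuous $f$ some window limit has $\mu(f)=U(\nu_n(f))$.

If $\mu$ is carried by $\bar B$, Carathéodory's theorem gives a finitely supported measure on $\bar B$ with the same state marginal and the same conditional means of $r$ and $p$ given the state. We call it a *finite version* of $\mu$. It is invariant if $\mu$ is.

We use Blackwell's theorem [1]: a finite model $F$ has a rule that is optimal at all states for all discount factors near 1. Let $g^F$, $w^F$ and $v_c$ be the gain, bias and discounted return of such a rule. Writing $\preceq$ for lexicographic order, we have

$$(g_j^\delta,w_j^\delta)\preceq(g_j^F,w_j^F)\quad\text{for each rule }\delta\text{ of }F, \tag{6}$$

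$$\big(p(j,k)g^F,\ r(j,k)+p(j,k)w^F\big)\preceq(g_j^F,\ g_j^F+w_j^F)\quad\text{for }k\in F_j, \tag{7}$$

$$(\mu(r),0)\preceq(\mu(g^F),\mu(w^F))\quad\text{for invariant }\mu\text{ on }F. \tag{8}$$

Indeed, (6) follows from (2). Inserting (2) in $r(j,k)+c\,p(j,k)v_c\le(v_c)_j$ gives (7). Integrating the same inequality gives $\mu(r)\le(1-c)\mu(v_c)$, and hence (8).

LEMMA 2. *Let $B$ be a submodel of real decisions on $R$, let $\delta$ be a rule of $\bar B$, and let $\epsilon>0$. Choose rules $\delta^n$ of $B$ so that the numbers $\epsilon_n=\|r(\delta^n)-r(\delta)\|+\|P(\delta^n)-P(\delta)\|$ have sum at most $\epsilon$. Let $\Delta=(\delta^1,\delta^2,\dots)$, with fixed decisions outside $R$. Then $\Delta$ is almost stationary, and for $j\in R$:*

(a) $\liminf_n n^{-1}V(n,\Delta)_j\ge g_j^\delta-\epsilon\|g^\delta\|$.

(b) *$(P_\Delta^nw^\delta)_j$ tends to 0 in windows.*

(c) *If $P(\delta^n)g^\delta=g^\delta$ for all $n$, then $V(n,\Delta)_j-ng_j^\delta$ is bounded and tends in windows to a limit within $\epsilon(1+\|w^\delta\|)$ of $w_j^\delta$.*

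PROOF. Let $e^n=r(\delta^n)+P(\delta^n)w^\delta-g^\delta-w^\delta$. Then $\|e^n\|\le\epsilon_n(1+\|w^\delta\|)$, and

$$V(n,\Delta)=\sum_{l=0}^{n-1}P_\Delta^lg^\delta+w^\delta-P_\Delta^nw^\delta+\sum_{l=0}^{n-1}P_\Delta^le^{l+1}. \tag{9}$$

Also $\|P_\Delta^{t+h}-P_\Delta^tP(\delta)^h\|\le\sum_{l>t}\epsilon_l$. With $t=0$ and $P(\delta)g^\delta=g^\delta$, this yields (a). With $t=n-L$, it yields (b), because $(2L+1)^{-1}\sum_{h=0}^{2L}P(\delta)^hw^\delta\to P_\delta^*w^\delta=0$. Part (c) follows from (9) and (b). □

LEMMA 3. (a) *$g_i^*$ is the supremum of $g_i^\delta$ over the rules of $\bar M$, and also of $\liminf_nn^{-1}V(n,\Delta)_i$ over all policies.*

(b) *$p(j,k)g^*\le g_j^*$ for $k\in\bar M_j$, and $\mu(r)\le\mu(g^*)$ for every invariant $\mu$.*

(c) *$U(\nu_n(r))\le g_i^*$ for every policy started at $i$.*

PROOF. The finite submodels $F$ of $\bar M$ on the set of all states are directed by inclusion. By (6), $g^F$ increases along them to $\gamma=\sup_\delta g^\delta$. Passing to the limit in (7), and applying (8) to a finite version of $\mu$, we get (b) with $\gamma$ in place of $g^*$.

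Consequently $x_n\gamma\le\gamma_i$ for every policy started at $i$, and every window limit has $\mu(r)\le\mu(\gamma)\le\gamma_i$. This is (c) for $\gamma$. Lemma 1 for the $(C,1)$ scheme now gives $g^*\le\gamma$. Lemma 2(a) gives the reverse inequality and the rest of (a). □

Call a policy *efficient at $i$* if $U(\nu_n(r))=g_i^*$. If $\Pi$ is not efficient at $i$, then $\limsup_nn^{-1}W(n,\Pi)_i<0$ by Lemma 1.

LEMMA 4. *Let $\Pi$ be efficient at $i$, and let $R$ be the set of states it visits from $i$ with positive probability. For $j\in R$, let $B_j$ be the set of $k\in M_j$ such that $p(j,k)$ is carried by $R$ and $p(j,k)g^*=g_j^*$. Then $\Pi$ almost surely uses only decisions in $B$, and some rule $\delta$ of $\bar B$ has $g^\delta=g^*$ on $R$.*

PROOF. Take a window limit with $\mu(r)=g_i^*$. By Lemma 3(b), $x_ng^*$ is nonincreasing and

$$g_i^*=\mu(r)\le\mu(g^*)=\lim_nx_ng^*\le g_i^*.$$

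So $x_ng^*$ is constant, which proves the first assertion. Thus $B$ is a submodel on $R$, and $\mu$ is carried by $\bar B$.

Choose a finite submodel $F\subset\bar B$ on $R$ that carries a finite version of $\mu$ and permits every one-step transition that has positive probability under some decision of $B$. The vector $u=g^*-g^F$ is nonnegative by Lemma 3(a), and $\mu(u)\le0$ by (8). Hence $\mu$ gives mass one to $G=\{j\in R:u_j=0\}$, and so $\limsup_nx_n(G)=1$.

If $j\in R$, then $x_t(j)>0$ for some $t$, and $x_n(G)>1-x_t(j)$ for some $n>t$. Therefore $G$ can be reached from every state of $R$ by transitions of $B$, hence by transitions of $F$.

By (7), $p(j,k)u\ge u_j$ for $k\in F_j$. So no transition of $F$ leaves the set on which $u$ is largest. That set must then meet $G$, and $u=0$. □

Let $S$ be the set of states at which an efficient policy exists. Applying Lemma 2(c) to the rule of Lemma 4 shows that $R\subset S$. Thus the sets

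$$A_j=\{k\in M_j:\ p(j,k)\text{ is carried by }S,\ \ p(j,k)g^*=g_j^*\},\qquad j\in S,$$

form a submodel on $S$, and an efficient policy almost surely uses only decisions in $A$.

By Lemma 4 and (6), some finite submodel $F_0\subset\bar A$ on $S$ has $g^{F_0}=g^*$ on $S$. For finite $F$ with $F_0\subset F\subset\bar A$, we have $g^F=g^*$ on $S$, and $w^F$ increases with $F$. Define $\bar w_j=\sup_Fw_j^F\in(-\infty,\infty]$ for $j\in S$, and $\bar w_j=-\infty$ for $j\notin S$. Let $T$ be the set on which $\bar w$ is finite.

For $j\in T$ and $k\in\bar A_j$, passing to the limit in (7) shows that $p(j,k)$ is carried by $T$ and that

$$\phi(j,k):=g_j^*+\bar w_j-r(j,k)-p(j,k)\bar w\ge0. \tag{10}$$

A policy that starts at $i\in T$ and uses only decisions in $A$ therefore stays in $T$. It has $x_ng^*=g_i^*$, so telescoping gives

$$W(n,\Pi)_i=\bar w_i-x_n\bar w-\sum_{l=1}^n\nu_l(\phi). \tag{11}$$

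LEMMA 5. (a) *If $z<\bar w_i$, there is a policy $\Delta$ such that $W(n,\Delta)_i$ is bounded and tends in windows to a limit greater than $z$.*

(b) *If $\mu$ is invariant and carried by $\{(j,k):j\in T,\ k\in\bar A_j\}$, and $\mu(\phi)=0$, then $\mu(\bar w)\ge0$.*

(c) *For all $\Pi$ and $i$, $U(W(n,\Pi)_i)\le\bar w_i$. If $i\in T$ and equality holds, then $\Pi$ almost surely uses only decisions in $A$, every $\nu_l(\phi)$ is zero, and $U(-x_n\bar w)=0$.*

(d) $\bar w=w^*$.

PROOF. For (a), choose $F\supset F_0$ with $w_i^F>z$. Apply Lemma 2(c), with $B=A$ and small $\epsilon$, to a rule having gain $g^F$ and bias $w^F$.

In (b), invariance and $\mu(\phi)=0$ give $\mu(r)=\mu(g^*)$. Choose $F\supset F_0$ carrying a finite version of $\mu$. Then (8) gives $0\le\mu(w^F)\le\mu(\bar w)$.

In (c), the left side is $-\infty$ unless $\Pi$ is efficient at $i$. So suppose that it is efficient. Then $i\in S$, and we may assume $i\in T$. If $\sum_l\nu_l(\phi)=\infty$, the left side is again $-\infty$, by (11). Otherwise

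$$U(W(n,\Pi)_i)=\bar w_i-\sum_{l=1}^\infty\nu_l(\phi)+U(-x_n\bar w).$$

Every window limit then has $\mu(\phi)=0$, so $U(-x_n\bar w)\le0$ by (b). Both assertions of (c) follow.

Part (d) follows from (a), (c) and Lemma 1. □

From now on we write $w^*$ for $\bar w$.

LEMMA 6. *If $\Pi$ is efficient at $i$ and $\sup_nW(n,\Pi)_i=\infty$, then $\Pi$ is dominated at $i$.*

PROOF. As in Derman and Strauch [6], we may replace $\Pi$ by the randomized Markov policy that uses, at each epoch, the conditional law under $\Pi$ of the decision given the current state. This leaves every $\nu_n$ unchanged. Let $\Pi_t$ be that policy with its first $t$ epochs deleted, and put $f(t)=W(t,\Pi)_i$. Since $x_tg^*=g_i^*$,

$$W(n,\Pi)_i=f(t)+x_tW(n-t,\Pi_t)\qquad(n\ge t). \tag{12}$$

Choose times $t_1,\dots,t_d$ such that the vectors $x_{t_h}$ form a basis of the span of $\{x_t:t\ge0\}$, and let $b=\max_ht_h$. Write $x_t=\sum_h\beta_h(t)x_{t_h}$. Because the $x_t$ are probability vectors, $\sum_h\beta_h(t)=1$, and there is a constant $C\ge1$ with $|\beta_h(t)|\le C$ for all $h$ and $t$. Put $\epsilon=1/(dC)$. It is essential that $\epsilon$ and $b$ do not depend on $t$.

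Fix $t>b$. Let the random time $\tau$ equal $t$ with probability $\epsilon$, and $t_h$ with probability $d^{-1}-\epsilon\beta_h(t)$. These numbers are nonnegative and sum to one. Moreover

$$\mathsf E\,x_\tau=d^{-1}\sum_hx_{t_h}=:y.$$

Define $\Delta$ as follows. Draw $\tau$, and follow $\Pi$ for $\tau$ epochs. Let $J$ be the state then reached; its law is $y$. Given $J=j$, draw $\sigma=t_h$ with probability $x_{t_h}(j)/(d\,y(j))$. Continue with $\Pi_\sigma$.

The event $\{J=j,\ \sigma=t_h\}$ has probability $x_{t_h}(j)/d$. Averaging (12) over $t_1,\dots,t_d$, and decomposing the return of $\Delta$ at time $\tau$ in the same way, we get for $n\ge t$

$$W(n,\Pi)_i=\mathsf Ef(\sigma)+\mathsf E\,W(n-\sigma,\Pi_\sigma)_J,\qquad W(n,\Delta)_i=\mathsf Ef(\tau)+\mathsf E\,W(n-\tau,\Pi_\sigma)_J.$$

The increments of $W$ are bounded by $2\rho$. Hence $\mathsf Ef(\sigma)-\mathsf Ef(\tau)\le4\rho b-\epsilon f(t)$. It remains to estimate

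$$D_n=W(n-\sigma,\Pi_\sigma)_J-W(n-\tau,\Pi_\sigma)_J.$$

If $\tau\ne t$, then $|D_n|\le2\rho b$. If $\tau=t$, then $D_n$ is a sum of $t-\sigma$ consecutive increments of $W(\cdot,\Pi_\sigma)_J$, and Lemma 3(c) gives $U(D_n)\le0$ for each value of $(J,\sigma)$. The triple $(\tau,J,\sigma)$ takes finitely many values, so

$$U\big(V(n,\Pi)_i-V(n,\Delta)_i\big)\le6\rho b-\epsilon f(t).$$

Since $f$ is unbounded above, $t$ can be chosen to make the right side negative. □

PROOF OF THEOREM 1. First let $\Pi$ be undominated at $i$. Then $\Pi$ is efficient at $i$; otherwise Lemma 3(a) would supply a policy $\Delta$ with $V(n,\Delta)_i-V(n,\Pi)_i\to\infty$. Comparison with the policies of Lemma 5(a) gives $U(W(n,\Pi)_i)\ge w_i^*$. The left side is less than $+\infty$ by Lemma 6, so $i\in T$. By Lemma 5(c), $\Pi$ almost surely uses only decisions in $A$, and

$$\nu_l(\phi)=0\ \text{ for all }l,\qquad U(-x_nw^*)=0. \tag{13}$$

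In particular $\Pi$ stays in $T$, and (11) yields (4).

Next we construct $\Lambda$, assuming that $Q$ is nonempty. Let $R$ now be the set of all states visited with positive probability by some policy, starting from a state at which it is undominated. Then $Q\subset R\subset T$. For $j\in R$, let $E_j$ be the set of $k\in A_j$ such that $\phi(j,k)=0$ and $p(j,k)$ is carried by $R$. (This agrees with the notation of Section 1 when $Q$ contains all states.) By (13), the undominated policies almost surely use only these decisions, so $E$ is a submodel on $R$.

Consider the auxiliary model with states $R$, decision sets $E_j$, and return $-w_j^*$ in state $j$. Let $\gamma$ be its optimal gain. For a rule $\delta$ of $\bar E$, each row of $P_\delta^*$ defines an invariant measure with $\mu(\phi)=0$. Thus $-P_\delta^*w^*\le0$ by Lemma 5(b), and $\gamma\le0$ by Lemma 3(a) for the auxiliary model.

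If $\Pi$ is undominated at $i$, then (13) and Lemma 3(c) show that $\gamma_i=0$ and that $\Pi$ is efficient at $i$ in the auxiliary model. Apply Lemma 4 to that model. It gives $x_n\gamma=0$ for all $n$, so $\gamma$ vanishes at every state visited. It also gives a rule of $\bar E$ whose auxiliary gain is zero at those states.

Each state of $R$ is covered in this way. Applying (6) to a finite auxiliary submodel containing one such rule for each state, we obtain a single rule $\delta$ of $\bar E$ with $P_\delta^*w^*=0$ on $R$. It also satisfies $P(\delta)g^*=g^*$ and $r(\delta)+P(\delta)w^*=g^*+w^*$. Hence $g^\delta=g^*$ and $w^\delta=w^*$ on $R$.

Let $\Lambda$ approximate $\delta$ by rules of $E$, as in Lemma 2. By (11), $W(n,\Lambda)=w^*-P_\Lambda^nw^*$ on $R$. Lemmas 2(b), 5(c) and 1 give, for every strongly regular $\theta$, every $j\in R$ and every $\Delta$,

$$\lim_s\theta^s(W(n,\Lambda)_j)=w_j^*\ge\limsup_s\theta^s(W(n,\Delta)_j). \tag{14}$$

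So $\Lambda$ is $\theta$-optimal on $R$.

Suppose the model is compact. Passing to a convergent subsequence of decisions shows that every point of $\bar M_j$ is matched by a real decision with the same transition vector and no smaller return. Let $\lambda_j$ match $\delta_j$. Then $\lambda_j\in A_j$ and $\phi(j,\lambda_j)\le0$, so equality holds by (10). Thus $\lambda$ has the same data as $\delta$, and $\Lambda$ may use $\lambda$ at all epochs. The last assertion of (a) is contained in Lemma 1.

For (b), suppose $\Pi$ is $\theta$-optimal at $i$. It is then undominated at $i$, so it stays in $T$ and satisfies (4). Comparison with $\Lambda$, using (14), gives $\theta^s(W(n,\Pi)_i)\to w_i^*$. In view of (4), this is (5). Conversely, (4) and (5) give $\theta^s(W(n,\Pi)_i)\to w_i^*$, and $\Pi$ is $\theta$-optimal at $i$ by Lemmas 5(c) and 1.

For (c), replace a rule of $\bar M$ by a matching rule of $Z$. This does not lower its discounted return, so by (2) it does not lower (gain, bias) lexicographically. Lemma 3(a) and the definition of $\bar w$ therefore show that $g_i^*$ and $w_i^*$ are at most the stated suprema. The reverse inequalities follow from (3), because a stationary policy has

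$$V(n,\delta)=ng^\delta+w^\delta-P(\delta)^nw^\delta.$$

If $i\in Q$, the rule $\lambda$ above attains both suprema. Conversely, a rule attaining both has $W(n,\delta)_i\to w_i^*$ in windows. It is $\theta$-optimal at $i$ for every strongly regular $\theta$ by Lemmas 5(c) and 1, so $i\in Q$. □

**3. Other schemes and higher orders.** We now deduce the two remaining theorems.

PROOF OF THEOREM 2. The first assertion follows from Theorem 1 and (6).

For the second, let state 1 offer a choice between staying, with return 0, and moving to state 2, with return 1. State 2 earns $-2$ and leads to state 3. State 3 earns 1 and leads to state 1. With $u=(0,1,-1)$, every policy has $V(n,\Pi)=P_\Pi^nu-u$.

Suppose that a stationary policy $\Pi$, which leaves state 1 with probability $q$, is $\theta$-optimal. If $q<1$, then $P_\Pi^nu\to0$. If $q=1$, the three components of $P_\Pi^nu$ sum to zero, and comparison with the policy $q=0$ gives $\liminf_s\theta^s((P_\Pi^nu)_i)\ge0$ for each $i$. In either case $\theta^s(V(n,\Pi)_1)\to0$. So it suffices to find $\Delta$ with $\limsup_s\theta^s(V(n,\Delta)_1)>0$.

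Put $d_n^s=\theta_n^s-\theta_{n+1}^s$. Since $\sum_nd_n^s\ge0$, we have $\sum_n(d_n^s)^+\ge\frac12\sum_n|d_n^s|$. As $\theta$ is not strongly regular, there are $\eta>0$ and a residue class $K$ modulo 3 such that $\sum_{n\in K}(d_n^s)^+>3\eta$ for infinitely many $s$.

For each $n$, $d_n^s\to0$, and for each $s$ the series $\sum_n|d_n^s|$ converges. We can therefore choose $s_1<s_2<\cdots$ among these $s$, and successive disjoint intervals $I_1,I_2,\dots$, such that $\sum_{n\notin I_h}|d_n^{s_h}|<\eta$ for every $h$. Let

$$D=\bigcup_h\{n\in I_h\cap K:d_n^{s_h}>0\}.$$

Elements of $D$ differ by at least 3. Starting from state 1, let $\Delta$ leave that state exactly at the epochs in $D$. Then $V(n,\Delta)_1$ is 1 if $n\in D$, is $-1$ if $n-1\in D$, and is 0 otherwise. Hence

$$\theta^{s_h}(V(n,\Delta)_1)=\sum_{n\in D}d_n^{s_h}>\eta\quad\text{for every }h.\qquad\square$$

PROOF OF THEOREM 3. Let $m\ge1$, and let $\theta$ be the $(C,m+1)$ scheme. Then

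$$V^{m+2}(s,\Pi)=\sum_{n=1}^s\binom{s-n+m}{m}V(n,\Pi)=c_s\,\theta^s(V(n,\Pi)),\qquad c_s=\binom{s+m}{m+1},$$

and $c_s/s\to\infty$. An $m$-average optimal policy is therefore $\theta$-optimal. So $Q$ contains all states, and by (13) the policy almost surely uses only decisions in $E$.

Assume now that $Q$ contains all states. For a policy using only decisions in $E$, equation (11) says that $V(n,\Pi)-ng^*-w^*$ is its expected return at epoch $n$ in the derived model. Differences of $V^{m+2}$ between two such policies thus equal differences of $V^{m+1}$ in the derived model. This proves the necessity of the stated conditions. It also shows that a policy $\Pi$ satisfying them passes the $m$-average comparison against every policy that uses only $E$.

In particular $\Pi$ passes it against $\Lambda$, so $\liminf_s\theta^s(W(n,\Pi))\ge w^*$. Suppose that $\Delta$, started at $i$, uses a decision outside $E$ with positive probability. Then $\limsup_s\theta^s(W(n,\Delta)_i)<w_i^*$ by Lemmas 5(c) and 1. Consequently

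$$s^{-1}[V^{m+2}(s,\Pi)-V^{m+2}(s,\Delta)]_i\to\infty,$$

which proves sufficiency.

The last assertion of the theorem follows by induction on $m$, the case $m=0$ being Theorem 1(a). For the inductive step, note that the derived model has bounded returns. Its almost stationary policies are almost stationary in the original model, because $r(j,k)=g_j^*+w_j^*-p(j,k)w^*$ on $E_j$. If the original model is compact, then $A_j$ is closed and $\phi(j,\cdot)$ is lower semicontinuous on it. By (10), $E_j=\{k\in A_j:\phi(j,k)\le0\}$, so the derived model is compact too. □

We conclude with a consequence for discounting. For $\theta_n=(1-c)c^{n-1}$, the mean $\sum_n\theta_nV(n,\Pi)$ is the discounted return $v_c^\Pi$. The sequence averaged in (5) is bounded, so by the Hardy–Littlewood theorem its Abel limit is zero exactly when its Cesàro limit is. Theorem 1(b) therefore shows that $\Pi$ is Veinott-optimal if and only if $\liminf_{c\uparrow1}(v_c^\Pi-v_c^\Delta)\ge0$ for every $\Delta$. Lippman's equivalence [12], in this form, holds for all models with finitely many states and bounded returns.
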